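# On The Convergence Of Q-Learning With Eligibility Traces For Optimal Stopping With Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal stopping is one of the few control problems in which Q-learning is known to converge with arbitrary linear features. That theorem, due to Tsitsiklis and Van Roy, covers only one-step updates, whereas their theorem for policy evaluation covers TD($\lambda$) for every $\lambda$. We determine exactly when the stopping theorem extends to eligibility traces on finite state spaces. If traces are never cut, the algorithm converges on every problem with discount factor $\alpha$ if and only if $\lambda\le1/\sqrt2$ or $\alpha\le\sqrt{4\lambda^2-1}/(2\lambda^2)$. Otherwise it can diverge with a single feature. If traces are cut or shortened when the greedy rule stops, as in Watkins's Q($\lambda$), convergence can fail for every $\alpha$ and every $\lambda>0$. We also show that uncut traces improve the classical approximation bound, with an asymptotically exact constant, and we find the lookahead depth at which they converge for all $\lambda$.

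## 1 INTRODUCTION

Option pricing, sequential testing and equipment replacement all require deciding when to stop a Markov chain with a very large state space. A standard approach represents the value of continuing as a linear combination of features and learns the weights along one simulated trajectory. Tsitsiklis and Van Roy (1996, 1999) proved that this form of Q-learning converges almost surely for any features. Its limiting error is at most $1/\sqrt{1-\alpha^2}$ times the best error that the features allow.

Their algorithm is the analogue of TD(0). In policy evaluation, one can add eligibility traces with any parameter $\lambda\in[0,1]$ and obtain both convergence and a better error bound (Tsitsiklis and Van Roy, 1997). The corresponding question for optimal stopping has remained open: we know of neither a convergence proof nor a counterexample with arbitrary features for any $\lambda>0$. This paper answers it for all values of the parameters.

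### 1.1 Main Contributions

**Exact Convergence Region.** We let the trace parameter be $\lambda$ when the greedy rule continues and $\lambda'$ when it stops. We prove that the algorithm converges on all problems if and only if $\lambda'=\lambda$ and $\alpha\le\bar\alpha(\lambda)$, where

$$
\bar\alpha(\lambda):=\begin{cases}1,&\lambda\le1/\sqrt2,\\[2pt] \dfrac{\sqrt{4\lambda^2-1}}{2\lambda^2},&\lambda>1/\sqrt2.\end{cases}
$$

Thus cutting traces, which is the usual safeguard in tabular control, destroys the guarantee here. Leaving them uncut is safe for every discount factor up to $\lambda=1/\sqrt2$.

**Improved Approximation Error.** For uncut traces with $\alpha\lambda<1/\sqrt2$, we replace the factor $1/\sqrt{1-\alpha^2}$ by

$$
\frac{1-\alpha^2\lambda}{\sqrt{(1-\alpha^2)(1-2\alpha^2\lambda^2)}}.
$$

For each $\lambda<1/\sqrt2$, this is the exact worst case as $\alpha\to1$. The best choice is $\lambda=1/2$, which asymptotically halves the worst-case squared error.

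**Extension To Lookahead.** With $H$-step Bellman backups, the exact condition becomes $\alpha^H\le\bar\alpha(\lambda)$.

### 1.2 Related Works

The algorithm of Tsitsiklis and Van Roy has faster variants based on Kalman filtering (Choi and Van Roy, 2006), least squares (Yu and Bertsekas, 2007) and matrix gains (Chen et al., 2020). All of them solve the one-step projected equation. Multi-step targets are common in finite-horizon stopping (Longstaff and Schwartz, 2001; Egloff, 2005). Those methods make a single backward pass, so a weight vector never affects its own targets.

Cut traces are due to Watkins (1989), and the uncut version is the "naive Q($\lambda$)" of Sutton and Barto (1998). In tabular MDPs, Munos et al. (2016) prove convergence of the former, and Harutyunyan et al. (2016) prove convergence of the latter for $\lambda<(1-\alpha)/(2\alpha)$. That range vanishes as $\alpha\to1$. With linear features, off-policy trace methods can diverge (Touati et al., 2018), and a state-dependent $\lambda$ can destabilize even on-policy evaluation (Ghiassian et al., 2017). These results do not decide the stopping problem.

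Our proofs use several established ideas:

- storage functions from dissipativity theory (Willems, 1972);
- the monotone-operator and oblique-projection views of TD methods (Bertsekas, 2011; Scherrer, 2010);
- the Poisson-equation treatment of Markov noise (Benveniste et al., 1990).

Our oscillating example is a relay system of the kind studied by Glass and Pasternack (1978). Lookahead has been used to obtain convergence for Monte Carlo policy iteration by Winnicki and Srikant (2023), and for linear Q-learning by Carvalho et al. (2023). Section 4.3 uses the same device.

## 2 BACKGROUND ON OPTIMAL STOPPING

Let $(X_t)$ be a Markov chain on a finite set $\mathcal S$, with transition matrix $P$ and stationary distribution $\pi$. In state $i$, one may stop and receive $g(i)$, or receive $r(i)$ and continue. Rewards are discounted by $\alpha\in(0,1)$. The optimal value of continuing, $Q^*$, is the unique fixed point of

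$$
FQ:=r+\alpha P\max(g,Q),
$$

and it is optimal to stop when $g\ge Q^*$.

The map $x\mapsto\max(g(j),x)$ is nondecreasing and 1-Lipschitz. Hence, for any $Q$ and $Q'$, there are numbers $s(i,j)\in[0,1]$ such that

$$
(FQ-FQ')(i)=\alpha\sum_jP_{ij}\,s(i,j)\,(Q-Q')(j).\tag{1}
$$

We call any $s:\mathcal S^2\to[0,1]$ a *slope function*. Its dependence on $i$ is needed only for lookahead.

Each state has a feature vector $\phi(i)\in\mathbb R^d$, and $\Phi$ is the matrix with rows $\phi(i)^\top$. We write $D=\operatorname{diag}(\pi)$ and $x^\pm=\max(\pm x,0)$. The Euclidean norm is $|\cdot|$. For a random variable, $\|\cdot\|$ is the $L^2$ norm, and for a function on $\mathcal S$ it is the $L^2(\pi)$ norm. The orthogonal projection in $L^2(\pi)$ onto the range of $\Phi$ is $\Pi$.

## 3 CONVERGENCE OF Q-LEARNING WITH ELIGIBILITY TRACES

**Algorithm:** The chain is simulated without ever being stopped. The greedy decision enters through the temporal difference and, possibly, through the trace.

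> **Algorithm 1: Q-Learning With Traces For Optimal Stopping**
>
> **Input:** $\theta_0\in\mathbb R^d$ and $\lambda,\lambda'\in[0,1]$. Set $z_0=\phi(X_0)$. For $t=0,1,\dots$:
>
> 1. $\delta_t=r(X_t)+\alpha\max\{g(X_{t+1}),\phi(X_{t+1})^\top\theta_t\}-\phi(X_t)^\top\theta_t$.
> 2. $\theta_{t+1}=\theta_t+\gamma_t\delta_tz_t$.
> 3. Set $\lambda_{t+1}=\lambda$ if $\phi(X_{t+1})^\top\theta_t>g(X_{t+1})$, and $\lambda_{t+1}=\lambda'$ otherwise.
> 4. $z_{t+1}=\phi(X_{t+1})+\alpha\lambda_{t+1}z_t$.

The choice $\lambda=\lambda'=0$ is the algorithm of Tsitsiklis and Van Roy. The choice $\lambda'=0$ is Watkins's Q($\lambda$). When $\lambda'=\lambda$, we call the traces *uncut*. The mean update in steady state is then

$$
h(\theta):=\bar Z\,(F\Phi\theta-\Phi\theta),\qquad \bar Z:=\Phi^\top D(I-\alpha\lambda P)^{-1}.\tag{2}
$$

**Assumption 1.**

(a) $P$ is irreducible and aperiodic.

(b) $\Phi$ has rank $d$.

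(c) The stepsizes $\gamma_t$ are deterministic, positive and nonincreasing, with $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$.

These are the usual conditions for $\lambda=0$. In particular, $Q^*$ need not lie in the range of $\Phi$. A *problem* is a tuple $(P,r,g,\Phi)$ satisfying (a) and (b). Stepsizes always satisfy (c).

**Theorem 1.** *Fix $\alpha\in(0,1)$ and $\lambda,\lambda'\in[0,1]$.*

*(a) Suppose $\lambda'=\lambda$ and $\alpha\le\bar\alpha(\lambda)$. On every problem, $h$ has a unique zero $\theta^*$, and $\theta_t\to\theta^*$ almost surely.*

*(b) Suppose $\lambda'=\lambda$ and $\alpha>\bar\alpha(\lambda)$. There is a problem with $d=1$ on which $\theta_t\to+\infty$ almost surely, for all initial conditions and stepsizes. There is also a problem with $d=1$ and $Q^*=0$ on which this happens whenever $\theta_0>0$ and $\gamma_0$ is small enough.*

*(c) Suppose $\lambda'\ne\lambda$. There is a problem with $d=2$ on which $\theta_t$ almost surely fails to converge, for all initial conditions and stepsizes.*

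Appendices B, C and D prove the three parts.

### 3.1 Proof Idea

For part (a), we show that $-h$ is strongly monotone. Let $(X_t)_{t\in\mathbb Z}$ be stationary. Given a function $p$ on $\mathcal S$ and a slope function $s$, define

$$
y_t:=\sum_{k\ge0}(\alpha\lambda)^kp(X_{t-k}),\qquad y:=y_0,\qquad v:=\alpha y_{-1}.
$$

We abbreviate $p(X_0)$ to $p$ and $s(X_{-1},X_0)$ to $s$, and set $w:=y-sv$. Then

$$
p=y-\lambda v,\qquad E[v^2]=\alpha^2E[y^2].\tag{3}
$$

**Lemma 1.** *Let $p=\Phi u$, and let $s$ satisfy (1) for $Q$ and $Q'$. Then*

$$
u^\top\bar Z\big[(FQ-Q)-(FQ'-Q')\big]=-E\big[w\,(Q-Q')(X_0)\big].
$$

Taking $Q=\Phi\theta$, $Q'=\Phi\theta'$ and $u=\theta-\theta'$ gives

$$
(\theta-\theta')^\top\big(h(\theta)-h(\theta')\big)=-E[wp].\tag{4}
$$

The product $wp$ can be negative. By (3), however, we may add any multiple of $\alpha^2y^2-v^2$ without changing its mean. The next lemma uses this freedom to complete squares.

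**Lemma 2.** *Let $y,v\in\mathbb R$, $s\in[0,1]$, $p=y-\lambda v$ and $w=y-sv$.*

*(a) Put $m=1-2\lambda+2\lambda^2-\alpha^2\lambda^2$ and*

$$
\Gamma(s):=2(1-\alpha^2\lambda)wp-(1-2\alpha^2\lambda^2)w^2-(1-\alpha^2)p^2-m(\alpha^2y^2-v^2).
$$

*Then*

$$
\Gamma(0)=\big(\alpha^2\lambda y-(1-\lambda)v\big)^2,\qquad \Gamma(1)=\lambda^2(\alpha^2y-v)^2.
$$

*If $\alpha\lambda\le1/\sqrt2$, then $\Gamma\ge0$ on $[0,1]$.*

*(b) Let $\lambda>1/\sqrt2$ and $\bar\alpha=\bar\alpha(\lambda)$, and put*

$$
b=\frac{2\lambda-1}{4\lambda},\qquad a_0=\frac{2\lambda^2}{1+2\lambda},\qquad a_1=\frac{2\lambda(1+\lambda)}{1+2\lambda}.
$$

*Then $0<a_0<\lambda<a_1$, $\bar\alpha a_1>1$, and*

$$
wp=b\Big(y^2-\frac{v^2}{\bar\alpha^2}\Big)+(1-b)\big[(1-s)(y-a_0v)^2+s(y-a_1v)^2\big].\tag{5}
$$

Taking expectations proves strong monotonicity for $\alpha<\bar\alpha(\lambda)$. At $\alpha=\bar\alpha(\lambda)$, we show that equality in the resulting bound would force the chain to be periodic.

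Identity (5) also produces the example for part (b). We build a long cycle along which $y/v$ equals $a_0$ or $a_1$, so that the squares vanish. Since $a_0<\lambda<a_1$, the required slope is 1 exactly where the feature $p$ is positive. This is the slope of $\max(0,p)$, so the worst case occurs in an actual stopping problem with $g=0$.

For part (c), a change in the greedy decision makes the trace jump, and hence makes the mean update jump. We arrange these jumps to push $\theta$ around the origin and away from it.

### 3.2 Novelty of the Proof Technique

The classical proof rests on a contraction. Its natural extension would use the operator $Q\mapsto Q+(I-\alpha\lambda P)^{-1}(FQ-Q)$, whose Lipschitz constant is at most $\alpha\max(\lambda,1-\lambda)/(1-\alpha\lambda)$. This handles $\alpha\lambda<1/2$ and cannot go further, because with a single state the operator has slope $-\alpha\lambda/(1-\alpha\lambda)$ on $\{Q<g\}$.

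Lemma 2 works with the trace of the error instead. It reduces a question about all chains and all features to quadratic forms in two real variables. Their equality cases give the matching examples.

**Remark:** The proof of part (a) uses the maximum only through its monotonicity and Lipschitz constant. It therefore also covers zero-sum stopping games, where $\max(g,Q)$ becomes $\min(g',\max(g,Q))$, and log-sum-exp smoothings of the maximum.

## 4 APPROXIMATION ERROR AND EXTENSIONS

Traces are uncut throughout this section. For $\alpha\le\bar\alpha(\lambda)$, define the worst-case approximation factor

$$
R(\alpha,\lambda):=\sup\frac{\|\Phi\theta^*-Q^*\|}{\|\Pi Q^*-Q^*\|},
$$

where the supremum is over problems with $\Pi Q^*\ne Q^*$. If $\Pi Q^*=Q^*$, uniqueness of the zero of $h$ gives $\Phi\theta^*=Q^*$.

**Theorem 2.**

*(a) If $\alpha\lambda<1/\sqrt2$, which implies $\alpha<\bar\alpha(\lambda)$, then*

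$$
R(\alpha,\lambda)\le\frac{1-\alpha^2\lambda}{\sqrt{(1-\alpha^2)(1-2\alpha^2\lambda^2)}}.
$$

*(b) If $\lambda>1/\sqrt2$ and $\alpha<\bar\alpha(\lambda)$, then $R(\alpha,\lambda)\le28/\big(1-\alpha^2/\bar\alpha(\lambda)^2\big)$.*

*(c) We have $R(\alpha,0)=1/\sqrt{1-\alpha^2}$. For $0<\lambda<1/\sqrt2$,*

$$
\lim_{\alpha\to1}\frac{R(\alpha,\lambda)}{R(\alpha,0)}=\frac{1-\lambda}{\sqrt{1-2\lambda^2}}.
$$

Appendix E contains the proof.

**Interpretation Of The Bounds:**

- Every $\lambda\in(0,2/3]$ has a strictly better worst case than $\lambda=0$, for every discount factor.
- The bound in (a) is smallest at $\lambda=1/2$, where it equals $\sqrt{(1-\alpha^2/2)/(1-\alpha^2)}$.
- For $2/3<\lambda<1/\sqrt2$ and $\alpha$ near 1, the algorithm converges, but its worst case is worse than that of $\lambda=0$.

### 4.1 Proof Idea

Take $p=\Phi\theta^*-\Pi Q^*$. By Lemma 1, the error $\Phi\theta^*-Q^*$ is orthogonal to $w$. Its size is therefore controlled by the angle between $w$ and $p$, which Lemma 2 bounds. Conversely, on a deterministic cycle we can choose the rewards so that this angle determines the error exactly.

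### 4.2 Rate Of Convergence

In the setting of Theorem 1(a), Appendix B gives a constant $\mu>0$ such that

$$
(\theta-\theta')^\top\big(h(\theta)-h(\theta')\big)\le-\mu|\theta-\theta'|^2\quad\text{for all }\theta,\theta'.\tag{6}
$$

When $\alpha\lambda<1/\sqrt2$, one may take $\mu$ to be $(1-\alpha^2)/2$ times the smallest eigenvalue of $\Phi^\top D\Phi$.

**Theorem 3.** *In the setting of Theorem 1(a), if $\gamma_t=c/(t+1)$ with $2\mu c>1$, then $E|\theta_t-\theta^*|^2=O(1/t)$.*

This is proved at the end of Appendix B.

### 4.3 Extension To Lookahead

When the model is known, $(F^H\Phi\theta)(i)$ can be computed by a tree search of depth $H$ from $i$. The corresponding algorithm is

$$
\theta_{t+1}=\theta_t+\gamma_tz_t\,(F^H\Phi\theta_t-\Phi\theta_t)(X_t),\qquad z_t=\phi(X_t)+\alpha^H\lambda z_{t-H},\tag{7}
$$

with $z_t=0$ for $t<0$.

**Theorem 4.** *The iterates (7) converge almost surely on every problem if and only if $\alpha^H\le\bar\alpha(\lambda)$. Their limit satisfies Theorem 2(a) and (b) with $\alpha$ replaced by $\alpha^H$.*

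Appendix F contains the proof. The smallest value of $\bar\alpha$ is $\bar\alpha(1)=\sqrt3/2$. Hence every $\lambda\in[0,1]$ is safe exactly when $H\ge\log(2/\sqrt3)/\log(1/\alpha)$, whatever the features.

## 5 CONCLUSION

On finite state spaces, the convergence theorem for Q-learning in optimal stopping extends to eligibility traces precisely when the trace ignores the greedy decision and $\alpha\le\bar\alpha(\lambda)$. Uncut traces with $\lambda=1/2$ always converge, cost $O(d)$ operations per step, and have a better worst-case error than the one-step method. We have not treated unbounded features on general state spaces. For $\lambda>0$, we have determined $R(\alpha,\lambda)$ only asymptotically, and only for $\lambda<1/\sqrt2$.

## A PROOFS OF LEMMAS 1 AND 2

*Proof of Lemma 1.* For any function $B$ on $\mathcal S$, we have $E[p(X_{-k})B(X_0)]=p^\top DP^kB$. Summing with weights $(\alpha\lambda)^k$ gives $u^\top\bar ZB=E[y_0B(X_0)]$.

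Let $\Delta=Q-Q'$. By (1), the Markov property and stationarity,

$$
E[y_0(FQ-FQ')(X_0)]=\alpha E[y_0\,s(X_0,X_1)\Delta(X_1)]=E[sv\,\Delta(X_0)].
$$

Subtracting $E[y\,\Delta(X_0)]$ proves the lemma. The argument does not use aperiodicity. ∎

*Proof of Lemma 2.* (a) Expanding $\Gamma$ gives the following coefficients.

| | $y^2$ | $yv$ | $v^2$ |
|---|---|---|---|
| $\Gamma(0)$ | $\alpha^4\lambda^2$ | $-2\alpha^2\lambda(1-\lambda)$ | $(1-\lambda)^2$ |
| $\Gamma(1)$ | $\alpha^4\lambda^2$ | $-2\alpha^2\lambda^2$ | $\lambda^2$ |

These are the stated squares. As a polynomial in $s$, $\Gamma$ has degree at most two, and the coefficient of $s^2$ is $-(1-2\alpha^2\lambda^2)v^2$. If $\alpha\lambda\le1/\sqrt2$, then $\Gamma$ is concave and hence nonnegative on $[0,1]$.

(b) Both sides of (5) are affine in $s$, so it suffices to check $s=0$ and $s=1$. These cases follow from

$$
2(1-b)a_0=\lambda,\qquad 2(1-b)a_1=1+\lambda,
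$$

$$
(1-b)a_0^2=\frac{\lambda^3}{1+2\lambda}=\frac b{\bar\alpha^2},\qquad (1-b)a_1^2=\frac{\lambda(1+\lambda)^2}{1+2\lambda}=\lambda+\frac b{\bar\alpha^2}.
$$

The inequalities $0<a_0<\lambda<a_1$ are immediate. Finally,

$$
(\bar\alpha a_1)^2-1=\frac{2\lambda^2-1}{\lambda^2(1+2\lambda)}>0.\qquad∎
$$

## B PROOFS OF THEOREM 1(a) AND THEOREM 3

From here on, $C$ denotes a deterministic constant that may change from line to line, and $\mathcal F_t=\sigma(X_0,\dots,X_t)$.

*Step 1: If $\alpha\le\bar\alpha(\lambda)$, then $E[wp]>0$ for every $p\ne0$ and every slope function $s$.*

*Proof of Step 1:* If $\alpha\lambda<1/\sqrt2$, Lemma 2(a) and (3) give

$$
2(1-\alpha^2\lambda)E[wp]\ge(1-2\alpha^2\lambda^2)\|w\|^2+(1-\alpha^2)\|p\|^2.\tag{8}
$$

This covers every $\lambda\le1/\sqrt2$. If $\lambda>1/\sqrt2$, then (5) and (3) give

$$
E[wp]\ge b\,(1-\alpha^2/\bar\alpha^2)\|y\|^2.\tag{9}
$$

Since $\|p\|\le2\|y\|$, this covers $\alpha<\bar\alpha$.

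It remains to treat $\alpha=\bar\alpha$. Suppose that $E[wp]=0$ for some $p\ne0$ and some $s$. The expectation is nonnegative by (9) and affine in the finitely many numbers $s(i,j)$. We may therefore assume that $s$ takes values in $\{0,1\}$.

Put $\rho_k=\alpha a_k$, so that $0<\rho_0<1<\rho_1$, and write $s_t=s(X_{t-1},X_t)$. The squares in (5) have mean zero. Hence, almost surely and for all $t$,

$$
y_t=\rho_{s_t}y_{t-1},\qquad p(X_t)=(1-\lambda/a_{s_t})\,y_t.
$$

For each edge $(i,j)$ with $P_{ij}>0$, define $Y(i,j)=p(j)/(1-\lambda/a_{s(i,j)})$. The denominator is nonzero by Lemma 2(b). Consecutive edges then satisfy

$$
Y(j,k)=\rho_{s(j,k)}Y(i,j).
$$

Because $p\ne0$, $Y$ is nonzero on some edge. By irreducibility, it is nonzero on all edges.

Consider a closed walk of length $\ell$ on which $n$ edges have $s=0$. The last display gives $\rho_0^n\rho_1^{\ell-n}=1$. Equivalently,

$$
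n=\omega\ell,\qquad \omega:=\frac{\log\rho_1}{\log(\rho_1/\rho_0)}\in(0,1).
$$

An aperiodic chain has closed walks of two consecutive lengths. So $\omega$ is an integer, which is a contradiction.

*Step 2: Inequality (6) holds, and $h$ has a unique zero.*

*Proof of Step 2:* With $p=\Phi u$, the quantity $E[wp]$ is continuous in $(u,s)$ and is a quadratic form in $u$. By Step 1 and Assumption 1(b), it has a positive minimum $\mu$ over the compact set where $|u|=1$. Then (4) gives (6). The explicit value in Section 4.2 follows from (8).

The map $h$ is Lipschitz. By (6), $\theta\mapsto\theta+\epsilon h(\theta)$ is a Euclidean contraction for small $\epsilon>0$. Its fixed point is the unique zero $\theta^*$ of $h$.

*Step 3: Let $\eta_t=\gamma_t^2+\gamma_t-\gamma_{t+1}$, which is summable. For any $\alpha$ and any $\lambda=\lambda'$, there is an adapted sequence $\tilde\theta_t$ such that, from some deterministic time on,*

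$$
\tilde\theta_{t+1}=\tilde\theta_t+\gamma_t\big(h(\tilde\theta_t)+\xi_{t+1}\big)+\chi_{t+1},\qquad E[\xi_{t+1}\mid\mathcal F_t]=0,\tag{10}
$$

*where*

$$
|\xi_{t+1}|\le C(1+|\tilde\theta_t|),\quad |\chi_{t+1}|\le C\eta_t(1+|\tilde\theta_t|),\quad |\theta_t-\tilde\theta_t|\le C\gamma_t(1+|\tilde\theta_t|).
$$

*Proof of Step 3:* Let $B(\theta)=F\Phi\theta-\Phi\theta$ and $Z_t=z_te_{X_t}^\top$, where $e_i$ is a coordinate vector. Then $B$ is Lipschitz, $Z_t$ is bounded, and $E[\delta_tz_t\mid\mathcal F_t]=Z_tB(\theta_t)$. Unrolling the trace gives

$$
E[Z_{t+k}\mid\mathcal F_t]=\sum_{j=0}^{k-1}(\alpha\lambda)^j\,\Phi^\top\operatorname{diag}\big(P^{k-j}(X_t,\cdot)\big)P^j+O(\alpha^k).
$$

The rows of $P^n$ converge geometrically to $\pi$. So this expression differs from $\bar Z$ by at most $C(k+1)\beta^k$, for some $\beta<1$. Therefore

$$
U_t:=\sum_{k\ge0}\big(E[Z_{t+k}\mid\mathcal F_t]-\bar Z\big)
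$$

is uniformly bounded and satisfies $U_t-E[U_{t+1}\mid\mathcal F_t]=Z_t-\bar Z$.

Set $\tilde\theta_t=\theta_t+\gamma_tU_tB(\theta_t)$. Then

$$
\tilde\theta_{t+1}-\tilde\theta_t=\gamma_t\big[\delta_tz_t+(U_{t+1}-U_t)B(\theta_t)\big]+U_{t+1}\big[\gamma_{t+1}B(\theta_{t+1})-\gamma_tB(\theta_t)\big].
$$

The first bracket has conditional mean $h(\theta_t)$ and norm at most $C(1+|\theta_t|)$. Let $\xi_{t+1}$ be this bracket minus its conditional mean. The last term has norm at most $C\eta_t(1+|\theta_t|)$, and so does $\gamma_t(h(\theta_t)-h(\tilde\theta_t))$. Let $\chi_{t+1}$ be their sum.

Finally, $|\theta_t-\tilde\theta_t|\le C\gamma_t(1+|\theta_t|)$. Once $\gamma_t$ is small, this implies $1+|\theta_t|\le2(1+|\tilde\theta_t|)$, and the three bounds follow.

*Step 4: $\theta_t\to\theta^*$ almost surely, and Theorem 3 holds.*

*Proof of Step 4:* Let $W_t=|\tilde\theta_t-\theta^*|^2$. By (6) and (10), for large $t$,

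$$
E[W_{t+1}\mid\mathcal F_t]\le(1+C\eta_t)W_t+C\eta_t-2\mu\gamma_tW_t.\tag{11}
$$

We use the theorem of Robbins and Siegmund (1971). Suppose nonnegative adapted sequences satisfy $E[W_{t+1}\mid\mathcal F_t]\le(1+\epsilon_t)W_t+\epsilon_t-V_t$ with $\sum_t\epsilon_t<\infty$. Then, almost surely, $W_t$ converges and $\sum_tV_t<\infty$.

Here $W_t$ converges and $\sum_t\gamma_tW_t<\infty$. Since $\sum_t\gamma_t=\infty$, the limit is zero. The last bound in Step 3 then gives $\theta_t\to\theta^*$.

For Theorem 3, choose $\kappa\in(1,2\mu c)$. For large $t$, (11) yields

$$
E[W_{t+1}]\le\Big(1-\frac{\kappa}{t+1}\Big)E[W_t]+\frac{C}{(t+1)^2}.
$$

Each $W_t$ is bounded by a deterministic constant. Induction therefore gives $E[W_t]\le A/t$ for a large enough $A\ge C/(\kappa-1)$. Step 3 transfers this rate to $\theta_t$. ∎

## C PROOF OF THEOREM 1(b)

Here $\lambda>1/\sqrt2$ and $\alpha>\bar\alpha$. The numbers $\rho_k=\alpha a_k$ again satisfy $0<\rho_0<1<\rho_1$.

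*Step 1: There is a problem with $d=1$ and a constant $\kappa>0$ such that $h(\theta)\ge\kappa(1+|\theta|)$ for all $\theta$.*

*Proof of Step 1:* Set $y_0=1$. For $1\le i<N$, set

$$
y_i=\begin{cases}\rho_1y_{i-1},&y_{i-1}\le1,\\ \rho_0y_{i-1},&y_{i-1}>1.\end{cases}
$$

All these numbers lie in $[\rho_0,\rho_1]$. On $\mathcal S=\mathbb Z/N\mathbb Z$, define

$$
v_i=\alpha y_{i-1},\qquad \phi(i)=y_i-\lambda v_i,\qquad s_i=\mathbf 1\{\phi(i)>0\}.
$$

Since $a_0<\lambda<a_1$, we have $y_i=a_{s_i}v_i$ for every $i\ne0$. The bracket in (5) thus vanishes at these states. At $i=0$, it is bounded independently of $N$. Summing (5) gives

$$
\sum_i\big(y_i\phi(i)-v_i\phi(i)^+\big)=b\,(1-\alpha^2/\bar\alpha^2)\sum_iy_i^2+O(1).\tag{12}
$$

Fix $N$ large enough that this is negative.

Take $r\equiv1$ and $g\equiv0$. For any doubly stochastic $P$, with $\pi$ uniform, formula (2) becomes

$$
h(\theta)=A_0+A_+\theta^++A_-\theta^-,\qquad A_0=\bar Z\mathbf 1,\qquad A_\pm=\bar Z(\alpha P\phi^\pm\mp\phi).
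$$

First let $P=S$, the cycle $i\to i+1$. Then $y^\top(I-\alpha\lambda S)=\phi^\top$, so $\bar Z=y^\top/N$. Hence $A_0>0$, and $A_+>0$ by (12). By Cauchy–Schwarz,

$$
NA_-\ge\sum_iy_i\phi(i)\ge(1-\alpha\lambda)\sum_iy_i^2>0.
$$

The three coefficients are continuous in $P$. They remain positive for $P=(1-\epsilon)S+\epsilon I$ with small $\epsilon>0$, and this chain is irreducible and aperiodic. Take $\kappa=\min(A_0,A_+,A_-)$.

*Step 2: On this problem, $\theta_t\to+\infty$ almost surely.*

*Proof of Step 2:* Let $G=\operatorname{arsinh}$, so that $G'(x)=(1+x^2)^{-1/2}$ and $|G''(x)|\le(1+x^2)^{-1}$. In (10), we have $|\tilde\theta_{t+1}-\tilde\theta_t|\le C\gamma_t(1+|\tilde\theta_t|)$. For large $t$, it follows that $1+|x|\ge(1+|\tilde\theta_t|)/2$ for all $x$ between the two iterates. Taylor's formula then gives

$$
G(\tilde\theta_{t+1})\ge G(\tilde\theta_t)+\kappa\gamma_t+\gamma_tG'(\tilde\theta_t)\xi_{t+1}-C\eta_t.
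$$

The martingale differences $G'(\tilde\theta_t)\xi_{t+1}$ are bounded, so their sum with weights $\gamma_t$ converges almost surely. Since $\sum_t\gamma_t=\infty$, we get $\tilde\theta_t\to+\infty$, and hence $\theta_t\to+\infty$.

*Step 3: Divergence also occurs with $Q^*=0$.*

*Proof of Step 3:* Keep $P$, $\phi$ and $g$, and set $r\equiv0$. While $\theta_t>0$,

$$
\theta_{t+1}=\theta_t(1+\gamma_tJ_t),\qquad J_t:=z_t\big(\alpha\phi(X_{t+1})^+-\phi(X_t)\big).
$$

The $J_t$ are bounded by a deterministic constant. If $\gamma_0$ is small enough that $\gamma_0|J_t|\le1/2$, then $\theta_t$ stays positive and

$$
\log\theta_{t+1}\ge\log\theta_t+\gamma_tJ_t-C\gamma_t^2.
$$

As in Appendix B, $J_t-A_++(U_{t+1}-U_t)B(1)$ is a bounded martingale difference. Summation by parts shows that the partial sums of $\gamma_t(U_{t+1}-U_t)$ are bounded. Therefore $\log\theta_t\ge A_+\sum_{k<t}\gamma_k-O(1)$ almost surely. ∎

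## D PROOF OF THEOREM 1(c)

Let

$$
M=\begin{pmatrix}1&-2\\2&1\end{pmatrix},\qquad K_{ij}=\frac{2M_{ij}}{\alpha(\lambda-\lambda')}.
$$

Let $\epsilon\in(0,1)$, to be fixed below, and choose $L\ge2$ with $\alpha^L/(1-\alpha)\le\epsilon$.

The states are $\mathsf u_{ij}$ and $\mathsf x_{ij}$ for $i,j\in\{1,2\}$, together with $\mathsf o_1,\dots,\mathsf o_L$. The chain moves deterministically along

$$
\mathsf u_{ij}\to\mathsf x_{ij}\to\mathsf o_1\to\dots\to\mathsf o_L.
$$

From $\mathsf o_L$, it stays put or moves to one of the four states $\mathsf u_{ij}$, each with probability $1/5$. It is irreducible and aperiodic. The remaining data are as follows.

| State | $\phi$ | $g$ | $r$ |
|---|---|---|---|
| $\mathsf u_{ij}$ | $e_i$ | $1/\epsilon$ | $-\alpha(\lambda+\lambda')K_{ij}/2$ |
| $\mathsf x_{ij}$ | $\epsilon e_j$ | $0$ | $K_{ij}-\alpha/\epsilon$ |
| $\mathsf o_k$ | $0$ | $1/\epsilon$ | $-\alpha/\epsilon$ |

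Write $\theta(j)$ for the coordinates of $\theta$. Let $\sigma_j(\theta)=1$ if $\theta(j)>0$, and $\sigma_j(\theta)=-1$ otherwise. Define

$$
f(\theta)=\tfrac15\big(M\sigma(\theta)-2\theta\big).
$$

Let $t_0<t_1<\cdots$ be the times $t\ge L$ at which $X_t=\mathsf o_L$, and put $\vartheta_k=\theta_{t_k}$. The gaps between these times are at most $L+2$, so $\sum_k\gamma_{t_k}=\infty$.

*Step 1: We have*

$$
\vartheta_{k+1}=\vartheta_k+\gamma_{t_k}\big(f(\vartheta_k)+\xi_{k+1}+\zeta_{k+1}\big)+\chi_{k+1},\tag{13}
$$

*where $E[\xi_{k+1}\mid\mathcal F_{t_k}]=0$, $|\xi_{k+1}|\le C(1+|\vartheta_k|)$, and*

$$
|\zeta_{k+1}|\le C_0\epsilon(1+|\vartheta_k|),\qquad |\chi_{k+1}|\le C(\gamma_{t_k}^2+\gamma_{t_k}-\gamma_{t_k+2})(1+|\vartheta_k|).
$$

*The constant $C_0$ depends only on $\alpha$, $\lambda$ and $\lambda'$.*

*Proof of Step 1:* Write $t=t_k$. Traces always have norm at most $1/(1-\alpha)$. The last $L$ states have zero features, so $|z_t|\le\epsilon$.

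Transitions between $\mathsf o$-states have zero temporal difference. In particular, nothing changes if the chain stays at $\mathsf o_L$. If it moves to $\mathsf u_{ij}$, only three updates before time $t_{k+1}$ can be nonzero:

| Time | Trace | Temporal difference at weights $\theta$ |
|---|---|---|
| $t$ | $O(\epsilon)$ | $\alpha(\theta(i)-1/\epsilon)^+$ |
| $t+1$ | $e_i+O(\epsilon)$ | $-\alpha(\lambda+\lambda')K_{ij}/2+\alpha\epsilon\,\theta(j)^+-\theta(i)$ |
| $t+2$ | $\alpha\lambda_{t+2}e_i+O(\epsilon)$ | $K_{ij}-\epsilon\,\theta(j)$ |

Each $O(\epsilon)$ term has norm at most $2\epsilon$, and

$$
\lambda_{t+2}=\frac{\lambda+\lambda'}2+\frac{\lambda-\lambda'}2\,\sigma_j(\theta_{t+1}).
$$

Keep the actual traces, but evaluate all three temporal differences at $\theta_t$ and replace all three stepsizes by $\gamma_t$. The temporal differences are Lipschitz in $\theta$, so the resulting error $\chi_{k+1}$ satisfies the stated bound. The three updates now sum to

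$$
\gamma_t\Big[e_i\big(M_{ij}\sigma_j(\theta_{t+1})-\theta_t(i)\big)+O\big(\epsilon(1+|\theta_t|)\big)\Big],
$$

with an implied constant that depends only on $\alpha$, $\lambda$ and $\lambda'$.

The first row of the table shows that $\theta_{t+1}=\theta_t$ unless $|\theta_t|>1/\epsilon$. So replacing $\sigma_j(\theta_{t+1})$ by $\sigma_j(\theta_t)$ changes the bracket by at most $4\epsilon|\theta_t|$. After this replacement, the main term averages to $f(\theta_t)$ over the five possible transitions. This proves (13).

Now fix $\epsilon$ so that $C_0\epsilon\le1/50$.

*Step 2: Almost surely, $\vartheta_k$ does not converge.*

*Proof of Step 2:* Let $\theta^\perp=(-\theta(2),\theta(1))$, and let $|\cdot|_1$ be the $\ell_1$ norm. Direct computation gives

$$
\sigma(\theta)^\top f(\theta)=\frac{2-2|\theta|_1}5,\qquad (\theta^\perp)^\top f(\theta)\ge\frac{|\theta|_1}5,\qquad -\theta^\top f(\theta)\ge\frac{2|\theta|^2-\sqrt{10}\,|\theta|}5.\tag{14}
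$$

Consider the event that $\vartheta_k$ is bounded. On it, $\sum_k|\chi_{k+1}|<\infty$. The martingales $\sum_k\gamma_{t_k}\xi_{k+1}$ and $\sum_k\gamma_{t_k}\sigma(\vartheta_k)^\top\xi_{k+1}$ have summable conditional variances on this event, so they converge almost surely on it. Fix a sample path with these properties, and suppose that $\vartheta_k\to\theta_\infty$.

*Case $\theta_\infty=0$.* We have

$$
|\vartheta_{k+1}|_1\ge|\vartheta_k|_1+\sigma(\vartheta_k)^\top(\vartheta_{k+1}-\vartheta_k).
$$

By (14), eventually $\sigma(\vartheta_k)^\top(f(\vartheta_k)+\zeta_{k+1})\ge1/5$. Summing with (13) gives $|\vartheta_k|_1\to\infty$.

*Case $0<|\theta_\infty|\le4$.* Let $n=\theta_\infty^\perp/|\theta_\infty|$. Since $f$ is locally bounded, (14) gives $\liminf_kn^\top f(\vartheta_k)\ge1/5$. Also $\limsup_k|\zeta_{k+1}|\le1/10$. So (13) gives $n^\top\vartheta_k\to\infty$.

*Case $|\theta_\infty|>4$.* Let $n=-\theta_\infty/|\theta_\infty|$. Then $\liminf_kn^\top f(\vartheta_k)\ge|\theta_\infty|/5$, while $\limsup_k|\zeta_{k+1}|\le(1+|\theta_\infty|)/50$. Again $n^\top\vartheta_k\to\infty$.

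Each case contradicts convergence. ∎

## E PROOF OF THEOREM 2

*Step 1: If $c>0$ and $E[wp]\ge c\|w\|\|p\|$ for all $p$ and $s$, then $\|\Phi\theta^*-Q^*\|\le\|\Pi Q^*-Q^*\|/c$.*

*Proof of Step 1:* We may assume $c\le1$, as larger values are excluded by Cauchy–Schwarz and Step 1 of Appendix B. Let $\Delta=\Phi\theta^*-Q^*$ and $p=\Pi\Delta$. If $p=0$, there is nothing to prove.

Otherwise, apply Lemma 1 with $Q=\Phi\theta^*$ and $Q'=Q^*$. It gives $E[w\Delta(X_0)]=0$, and $w\ne0$ because $E[wp]>0$. Also $E[p\,\Delta(X_0)]=\|p\|^2$. Bessel's inequality for the orthogonal pair $w,\Delta(X_0)$ yields

$$
\|p\|^2\ge c^2\|p\|^2+\frac{\|p\|^4}{\|\Delta\|^2}.
$$

Hence $c^2\|\Delta\|^2\le\|\Delta\|^2-\|p\|^2=\|\Pi Q^*-Q^*\|^2$.

*Step 2: Parts (a) and (b) hold.*

*Proof of Step 2:* For (a), the arithmetic–geometric mean inequality applied to (8) gives the hypothesis of Step 1 with

$$
c=\frac{\sqrt{(1-\alpha^2)(1-2\alpha^2\lambda^2)}}{1-\alpha^2\lambda}.
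$$

For (b), combine (9) with $\|w\|\le2\|y\|$, $\|p\|\le2\|y\|$ and $b>1/7$.

*Step 3: Suppose $\alpha\lambda<1/\sqrt2$. Take $y\in\mathbb R^N$ and $s\in\{0,1\}^N$, indexed cyclically, and put*

$$
v_i=\alpha y_{i-1},\qquad p_i=y_i-\lambda v_i,\qquad w_i=y_i-s_iv_i.
$$

*If the angle between $w$ and $p$ has cosine $c\in(0,1)$, then $R(\alpha,\lambda)\ge1/c$.*

*Proof of Step 3:* Use the cycle $S$, with uniform $\pi$ and the single feature $p$. The stationary trace of $p$ at state $i$ is $y_i$. Define

$$
\Delta=\frac1{1-c^2}\Big(p-\frac{E[wp]}{\|w\|^2}\,w\Big),\qquad Q^*=p-\Delta.
$$

Then $E[w\Delta]=0$, $E[p\Delta]=\|p\|^2$ and $\|\Delta\|^2=\|p\|^2/(1-c^2)$. It follows that $\Pi Q^*=0$ and $\|Q^*\|=c\|\Delta\|$.

Choose $g(i)$ above both $p_i$ and $Q^*(i)$ when $s_i=0$, and below both when $s_i=1$. Set $r=Q^*-\alpha S\max(g,Q^*)$, so that $Q^*$ is the fixed point of $F$. Equation (1) holds for the pair $p,Q^*$ with $s(i,j)=s_j$. Lemma 1 then gives $h(1)=-E[w\Delta]=0$. So $\theta^*=1$, and the approximation factor is $1/c$.

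Finally, replace $S$ by the aperiodic chain $(1-\epsilon)S+\epsilon I$. Both $Q^*$ and $h(1)$ are continuous in $\epsilon$. By (8), the constant in (6) can be chosen independently of $\epsilon$. Thus $\theta^*\to1$ as $\epsilon\to0$, and the factor tends to $1/c$.

*Step 4: Part (c) holds.*

*Proof of Step 4:* The upper bounds follow from (a).

For $\lambda=0$, take $N=2$, $s\equiv1$ and $y=(1+\tau,1-\tau)$ with $\tau^2=(1-\alpha)/(1+\alpha)$. Then

$$
E[wp]=\|w\|^2=2(1-\alpha),\qquad \|p\|^2=\frac2{1+\alpha}.
$$

Hence $c=\sqrt{1-\alpha^2}$, and Step 3 applies.

For $0<\lambda<1/\sqrt2$, let $q=\lambda/(1-\lambda)$ and choose $\ell>0$ with

$$
2\ell(1-\lambda)^2\int_0^1q^{2x}\,dx=1-2\lambda^2.
$$

Take $N=\lceil\ell/(1-\alpha)\rceil$ and $y_i=q^{i/N}$ for $0\le i<N$. Set $s_0=0$ and $s_i=1$ for $i\ne0$.

Let $\alpha\to1$. Then $v_0\to q$ and $w_0=1$, while $v_i=y_i+O(1-\alpha)$ uniformly over $i\ne0$. Therefore

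$$
\sum_iw_i^2\to1,\qquad (1-\alpha^2)\sum_ip_i^2\to1-2\lambda^2.
$$

In Lemma 2(a), the square $\Gamma(0)$ at state 0 tends to $(\lambda-(1-\lambda)q)^2=0$. The squares $\Gamma(1)$ at the other states sum to $O(1-\alpha)$. Summing the definition of $\Gamma$ over the cycle thus gives

$$
\sum_iw_ip_i\to\frac{1-2\lambda^2}{1-\lambda}.
$$

So $\sqrt{1-\alpha^2}/c\to(1-\lambda)/\sqrt{1-2\lambda^2}$. In particular, $c\in(0,1)$ for $\alpha$ near 1, and Step 3 completes the proof. ∎

## F PROOF OF THEOREM 4

The mean update of (7) is

$$
h_H(\theta)=\Phi^\top D(I-\alpha^H\lambda P^H)^{-1}(F^H\Phi\theta-\Phi\theta).
$$

Step 3 of Appendix B holds with $B(\theta)=F^H\Phi\theta-\Phi\theta$. The only change is in the unrolled trace, whose terms become $(\alpha^H\lambda)^j\Phi^\top\operatorname{diag}(P^{k-jH}(X_t,\cdot))P^{jH}$ for $jH<k$. The remainder is still $O(\alpha^k)$.

*Sufficiency.* Applying (1) $H$ times gives

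$$
F^HQ-F^HQ'=\alpha^HP_1\cdots P_H(Q-Q'),\qquad 0\le P_k\le P\ \text{ entrywise}.
$$

The product lies entrywise between $0$ and $P^H$. So $F^H$ satisfies (1) with $(P^H,\alpha^H)$ in place of $(P,\alpha)$. Moreover, $F^HQ^*=Q^*$, and $P^H$ is irreducible and aperiodic with stationary distribution $\pi$. Lemma 1, Appendix B and Steps 1 and 2 of Appendix E therefore apply to $(F^H,P^H,\alpha^H)$. They give convergence and the error bounds.

*Necessity.* Suppose $\alpha^H>\bar\alpha(\lambda)$. Construct $S$ and $\phi$ as in Step 1 of Appendix C with discount factor $\alpha^H$, choosing $N$ coprime to $H$. With $r\equiv1$ and $g\equiv0$, every $FQ$ is positive. Hence

$$
F^HQ=(1+\alpha+\dots+\alpha^{H-1})\mathbf 1+\alpha^HP^HQ^+.
$$

Choose a positive integer $j$ with $jH\equiv1\pmod N$, and let $P=(1-\epsilon)S^j+\epsilon I$. This chain is irreducible and aperiodic, and $P^H\to S$ as $\epsilon\to0$. For small $\epsilon$, the calculation in Appendix C gives $h_H(\theta)\ge\kappa(1+|\theta|)$ for some $\kappa>0$. Step 2 of that appendix then shows that $\theta_t\to+\infty$ almost surely. ∎
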